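# Aligning sparse random graphs in the hard phase: a subexponential algorithm and a low-degree lower bound with the same exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two correlated Erdős–Rényi graphs with constant average degree $\lambda$ and constant correlation $s$. Their hidden vertex correspondence can be partially recovered when $\lambda s>1$, and message passing does so in polynomial time above the threshold $s_c(\lambda)$ of a testing problem on trees. For every point of the intermediate region $1/\lambda<s<s_c(\lambda)$ we define an exponent $\delta_*\in(0,1)$ from the fractional moments of the tree likelihood ratio. For every $\delta>\delta_*$, an algorithm running in time $\exp(n^\delta)$ achieves positive expected overlap. For every $\delta<\delta_*$, polynomials of degree $n^\delta$ have vanishing correlation with the hidden permutation. For an interval of values of $\lambda$, the exponent stays bounded away from zero as $s$ approaches $s_c(\lambda)$.

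## 1. Introduction

In planted graph alignment one observes two correlated graphs whose vertices have been matched by an unknown permutation, and one tries to infer this permutation. We consider the correlated Erdős–Rényi ensemble [1] with constant average degree $\lambda$ and correlation $s$. Only a fraction of the vertices can be matched in this regime. Such partial recovery is impossible for $\lambda s\le1$ [2] and possible for $\lambda s>1$ [3].

Ganassali, Massoulié and Lelarge [4] and Piccioli, Semerjian, Sicuro and Zdeborová [5] proposed to compare the neighborhoods of two vertices through a likelihood ratio on pairs of trees. This gives partial recovery in polynomial time above the threshold $s_c(\lambda)$ of the tree problem [4, Theorem 2]. One has $s_c(\lambda)\ge\sqrt\alpha$, with equality in the limit $\lambda\to\infty$, where $\alpha\approx0.338$ is Otter's constant [6]. Both [4] and [5] suggest that no polynomial-time algorithm succeeds in the *hard phase* $1/\lambda<s<s_c(\lambda)$, where the cost of recovery is described in [5] as a priori exponential.

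Evidence of hardness has been obtained below Otter's threshold. Ding, Du and Li [7] ruled out detection by polynomials of degree $\exp(o(\sqrt{\ln n}))$ for $s<\sqrt\alpha$. Li [8] deduced hardness of partial recovery in that region from the low-degree conjecture. Hardness of detection cannot be used above $\sqrt\alpha$, where detection is efficient at every $\lambda$ [9]. On the algorithmic side, Mossel and Xu [10] observed, for growing degrees, that guessing a small set of correctly matched vertices leads to subexponential algorithms.

In this paper we show that the tree problem also measures how hard the hard phase is. Let $L$ be the limiting tree likelihood ratio, and let $t_*$ be the smallest positive solution of
$$\lambda s\,(s/\lambda)^t\;\mathbb E_0\big[L^{1+t}\big]=1 .$$
The exponent $\delta_*=1-t_*$ is reached from above by the running time $\exp(n^\delta)$ of an algorithm. It is reached from below by the degree $n^\delta$ up to which polynomial estimators fail. Both statements hold at every fixed point of the hard phase, on either side of Otter's threshold.

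The lower bound is an unconditional statement about polynomials, in the estimation framework of Schramm and Wein [11]. Reading degree $n^\delta$ as time $\exp(n^{\delta+o(1)})$ is the usual heuristic of that framework, and we do not prove it. Our argument starts, as does that of Sohn and Wein [12], from an orthogonal expansion in the underlying independent variables. A related optimality theorem for message passing in the spiked Wigner model is proved in [13].

Section 2 recalls the model and Section 3 states the results. Section 4 treats the tree problem, Section 5 the algorithm and Section 6 the lower bound. Section 7 concludes. The Appendix shows that the hard phase extends above Otter's threshold.

We write $v(\cdot)$ and $e(\cdot)$ for the numbers of vertices and edges of a graph, and call $e-v$ its *excess*. The letter $C$ denotes constants independent of $n$, which is always assumed large.

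## 2. Correlated Erdős–Rényi random graphs

### 2.1 Definition

Fix $\lambda>1$ and $s\in(0,1)$, and put $\theta=\lambda s$ and $\beta=\lambda(1-s)$. In the colored graph $G$ on $[n]$, each pair is independently a bicolored, blue or red edge with probabilities $\theta/n$, $\beta/n$ and $\beta/n$. The graph $A$ consists of the blue and bicolored edges, and $A'$ of the red and bicolored ones. We observe $A$ and the image $B$ of $A'$ under an independent uniform permutation $\pi_\star$.

### 2.2 Local properties

Let $\mathcal T$ be the Galton–Watson tree in which every vertex has independent Poisson numbers of bicolored, blue and red children, with means $\theta,\beta,\beta$. Let $T$ be the component of the root in the blue and bicolored edges, and $T'$ its component in the red and bicolored edges. We write $\mathbb P_1$ for the law of the unlabelled pair $(T,T')$, and $\mathbb P_0$ for the product of its marginals.

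The likelihood ratio $L_d$ of the first $d$ generations is a $\mathbb P_0$-martingale. It remains the likelihood ratio if further generations of only one of the two trees are revealed.

By [6, Theorem 4], there is an orthonormal basis $(f_\tau)$, indexed by the rooted unlabelled trees of depth at most $d$ and independent of $s$, such that
$$L_d(T,T')=\sum_\tau s^{e(\tau)}f_\tau(T)f_\tau(T'). \tag{1}$$
Hence $\mathbb E_0L_d^2$ is finite and increases to $\mathcal R(s^2)$, where $\mathcal R(x)=\sum_\tau x^{e(\tau)}$ runs over all finite rooted trees. This series has radius of convergence $\alpha$, and $\alpha\mathcal R(\alpha)=1$ [14].

By (1), lowering $s$ amounts to applying a Markov operator to $L_d$. Jensen's inequality then shows that $\mathrm{KL}_d=\mathbb E_1\ln L_d$, $\|L_d\|_p$ and $\|L_d-L_{d'}\|_p$ are nondecreasing in $s$, for $p\ge1$. We set
$$s_c(\lambda)=\sup\{s<1:\ \sup_d\mathrm{KL}_d<\infty\}.$$

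Given a path starting at the root of a tree, the *side tree* of one of its vertices is the component of that vertex after the edges of the path are deleted. In the expectation of a sum over paths, the side trees are independent copies of the whole tree. This is the Mecke formula for Poisson processes, which we use without further mention.

## 3. The inference problem

### 3.1 Estimators

The overlap of an estimator $\hat\pi$ is $\mathrm{ov}(\hat\pi,\pi_\star)=n^{-1}\#\{i:\hat\pi(i)=\pi_\star(i)\}$. As in [5], *partial recovery* means $\liminf_n\mathbb E\,\mathrm{ov}(\hat\pi,\pi_\star)>0$.

A *polynomial estimator* of degree $D$ is a matrix $F$ whose entries are real polynomials of degree at most $D$ in the entries of $A$ and $B$. It is compared with the matrix $\Pi_{ii'}=\mathbb 1\{\pi_\star(i)=i'\}$ in Frobenius norm. The estimator $F=0$ has squared error $n$.

### 3.2 Results

For $t\in[0,1]$ define
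$$m_s(t)=\theta\,(s/\lambda)^t\,\sup_d\mathbb E_0\big[L_d^{1+t}\big]\in(0,\infty].$$

**Proposition 1.** *Let $1/\lambda<s<s_c(\lambda)$. Then $t_*=\min\{t:m_s(t)\le1\}$ exists and lies in $(0,1)$. For every $t>t_*$ close enough to $t_*$, one has $m_s(t)<1$, and $m_{s'}(t)\le1$ for some $s'\in(s,1)$.*

**Theorem 2.** *Fix $\lambda$ and $s$ with $1/\lambda<s<s_c(\lambda)$, and let $\delta_*=1-t_*$.*

*(a) For every $\delta>\delta_*$, an algorithm running in time $\exp(n^\delta)$ achieves partial recovery.*

*(b) For every $\delta<\delta_*$ there is $c>0$ such that, for large $n$, every polynomial $f(A,B)$ of degree at most $n^\delta$ and all $i,i'$ satisfy*
$$|\mathbb E[f\,\Pi_{ii'}]|\le n^{-c}\sqrt{\mathbb E[f^2]\,\mathbb E[\Pi_{ii'}^2]} .$$
*Consequently $\mathbb E\|F-\Pi\|^2\ge(1-n^{-2c})\,n$ for every polynomial estimator of that degree.*

Jensen's inequality gives $1\le\mathbb E_0L_d^{1+t}\le\mathcal R(s^2)^t$. Therefore
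$$1-\frac{\ln(\lambda s)}{\ln\big(\lambda/(s\mathcal R(s^2))\big)}\ \le\ \delta_*\ \le\ 1-\frac{\ln(\lambda s)}{\ln(\lambda/s)},$$
where the lower bound requires $s\le\sqrt\alpha$. In particular $\delta_*\to1$ as $\lambda s\downarrow1$ at fixed $s<\sqrt\alpha$. At the other boundary of the hard phase the exponent need not vanish.

**Corollary 3.** *If $s_c(\lambda)>\max(\sqrt\alpha,1/\lambda)$, then $\delta_*$ is bounded away from zero on $1/\lambda<s<s_c(\lambda)$. This hypothesis holds for all $\lambda$ in an open interval containing $1/\sqrt\alpha$.*

## 4. The tree problem

**Proof of Proposition 1.** Fix integers $d$ and $R$. Cut paths from the root into blocks of length $R+d$. To a block in $T$ and a block in $T'$ attach the product $W$ of the factors $(s/\lambda)L_d$, evaluated on the pairs of side trees at their first $R$ vertices. This product does not depend on the generations below the block. For vertices $u\in T$ and $u'\in T'$ at depth $j(R+d)$, let $M_{uu'}$ be the product of $\min(1,W)$ over their $j$ pairs of blocks.

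Let $X_1,X_2,\dots$ be independent copies of $\ln((s/\lambda)L_d)$ under $\mathbb P_1$, and put
$$a_R=\theta^R\,\mathbb E\min(1,e^{X_1+\dots+X_R}).$$
We claim that $a_R\le s^{-2d}$. Suppose not, and set $\nu=\theta^da_R>1$.

Let $Z_j=\sum_uM_{uu}$, where $u$ runs over the ends of bicolored paths. Under $\mathbb P_1$, $Z_j/\nu^j$ is a branching martingale of mean one. It is bounded in $L^2$, because the weights are at most one and $\nu>1$. Thus $Z_j\ge\nu^j/2$ with probability bounded below.

Let $N_j=\sum_{u,u'}M_{uu'}^2$. A change of measure and the inequality $\min(1,W)^2/W\le\min(1,W)$ give $\mathbb E_0N_j\le(\lambda^{2d}a_R)^j$. This is exponentially smaller than $\nu^{2j}$. Since $\mathrm{KL}_d$ is bounded, events of vanishing $\mathbb P_0$-probability have vanishing $\mathbb P_1$-probability. So $N_j=o(\nu^{2j})$ in probability under both laws.

Now let $k_u$ be the number of children of $u$ in $T$, and $k'_{u'}$ that of $u'$ in $T'$. Consider
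$$V_j=\sum_{u,u'}M_{uu'}(k_u-\lambda)(k'_{u'}-\lambda).$$
Given the first $j(R+d)$ generations, with their colors under $\mathbb P_1$, its variance is at most $CN_j$. Its conditional mean is $0$ under $\mathbb P_0$ and $\theta Z_j$ under $\mathbb P_1$. The event $V_j\ge\theta\nu^j/4$ therefore has vanishing probability under $\mathbb P_0$ but not under $\mathbb P_1$. This contradiction proves the claim.

By Cramér's theorem, $a_R^{1/R}\to\min_{t\in[0,1]}\theta\,\mathbb Ee^{tX_1}$. Hence the compact sets
$$\{t\in[0,1]:\ \theta(s/\lambda)^t\,\mathbb E_0L_d^{1+t}\le1\}$$
are nonempty. They decrease with $d$, so $t_*$ exists. It is positive because $m_s(0)=\theta>1$.

Finally, take $s_1\in(s,s_c)$ and $t_1=t_*(s_1)$. Monotonicity gives $m_s(t_1)\le(s/s_1)^{1+t_1}<1$. The function $m_s$ is convex and continuous on $[0,t_1]$. Thus $t_*<t_1\le 1$, and $m_s<1$ on $(t_*,t_1]$. For $t\le t_1$, the martingale $L_d$ converges in $L^{1+t}$ uniformly over correlations at most $s_1$, by the monotonicity of $\|L_d-L_{d'}\|_{1+t}$. So $m_{s'}(t)$ is continuous in $s'\le s_1$, which gives the last assertion. ∎

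**Proof of Corollary 3.** Fix $s_1$ strictly between $\max(\sqrt\alpha,1/\lambda)$ and $s_c$. Since $m_{s_1}(1)=\infty$, there is $t_0<1$ with $m_{s_1}>1$ on $[t_0,1]$. For $s\ge s_1$ we have $m_{s_1}(t_*(s))\le m_s(t_*(s))\le1$, so $t_*(s)<t_0$. Smaller values of $s$ are covered because $t_*$ is nondecreasing in $s$. The second assertion is proved in the Appendix. ∎

## 5. A subexponential algorithm

The algorithm guesses the images of a small set of vertices, called *seeds*. Following [10], it matches two vertices when long paths join them to the same seeds. The exponent $\delta_*$ comes from keeping only paths whose side trees are atypically similar.

### 5.1 Good paths

We may assume $\delta<1$. Fix $a\in(1-\delta,t_*)$. For a depth $d$ and a finite set $\mathcal G$ of pairs of trees of depth at most $d$, put
$$X=\ln((s/\lambda)L_d),\qquad \tilde m(t)=\theta\,\mathbb E_1[e^{tX};\mathcal G].$$
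By monotone convergence and compactness, we can choose $d$ and then $\mathcal G$ so that $\tilde m>1$ on $[0,a]$. The function $\tilde m$ is convex and bounded by $m_s$. Proposition 1 then gives $t\in(a,1)$ with
$$\tilde m(t)=1,\qquad b:=-\tilde m'(t)>0. \tag{2}$$
Thus $X$ has mean $-b$ under the probability measure $\theta e^{tX}\mathbb 1_{\mathcal G}\mathbb P_1$. Choose $a'\in(a,t)$ so close to $a$ that
$$a'+a'/t<1+a. \tag{3}$$

Let $R$ be a large constant. We write $o_R(1)$ for quantities that tend to zero when $n\to\infty$ and then $R\to\infty$. We use paths made of one initial edge followed by blocks of length $R+d$, with total length
$$\ell=\frac{a'}{tb}\ln n+O(1).$$
In a graph, the side tree of a vertex of a path is the subgraph covered by the walks of length at most $d$ that start there and avoid the edges of the path.

A path in $A$ and a path in $B$ form a *good pair* if two conditions hold in every block:

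- the pairs of side trees at the first $R$ vertices belong to $\mathcal G$;
- the sum of $X+b$ over these $R$ pairs is at most $R^{2/3}$ in absolute value.

By (2) and Chebyshev's inequality, the mean number of good bicolored blocks starting at the root of $\mathcal T$ is
$$\exp\big((tb+o_R(1))R\big). \tag{4}$$

### 5.2 The algorithm

The seeds are the first $\lceil n^{1-a}\rceil$ vertices of $A$. Let $k$ and $R_0$ be large constants. Let $2c_0n+o(n)$ be the excess of the giant component of $A\cap A'$. Here $c_0>0$ because $\theta>1$. For each injection of the seeds into $B$, perform the following steps.

1. Accept $(i,i')$ if $k$ good pairs of paths join $i$ to $k$ seeds and $i'$ to their images, the $k$ paths in each graph being disjoint except at their origin.
2. Whenever two accepted pairs are joined in $A$ and in $B$ by paths of equal length at most $2R_0+1$, pair the corresponding vertices of these paths. Then delete all pairs that share a vertex with another pair.
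3. If the 2-core of the graph of edges preserved by this partial injection has excess at least $c_0n$, output any extension of it and stop.

If no guess succeeds, the output is arbitrary. Each guess takes time $n^{O(\ln n)}$, so the total time is $\exp(O(n^{1-a}\ln n))\le\exp(n^\delta)$. In the analysis we identify $B$ with $A'$.

### 5.3 The correct guess

**Lemma 4.** *If $R$ is large, there is $c_1>0$ such that, with probability at least $c_1$, step 1 for the correct guess accepts $(i,i)$ for at least $c_1n$ vertices of the giant component of $A\cap A'$.*

*Proof.* With probability bounded below, $i$ has $k$ bicolored neighbors. Explore $G$ from them, $R+d$ generations at a time. Reveal only pairs that join the current vertex to unseen vertices, and continue only from the ends of good bicolored blocks.

While $o(n)$ vertices have been seen, each such exploration is within $o(1)$ in total variation of the first $R+d$ generations of $\mathcal T$. After discarding some ends, we obtain $k$ independent Galton–Watson processes with bounded offspring and a mean of the form (4). They explore $n^{a'+o_R(1)}$ vertices, and $a'<1$. With probability bounded below, each has $n^{a'+o_R(1)}$ individuals in its last generation. Vertex labels are exchangeable and $a'>a$, so each then reaches a seed with high probability.

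The blocks along the $k$ resulting paths contain $n^{o(1)}$ vertices. With high probability no unrevealed edge joins one of them to a seen vertex. Then the explored side trees are the true ones, and $(i,i)$ is accepted. The component of $i$ in $A\cap A'$ has polynomial size, so it is the giant one with high probability. The expected number of such vertices $i$ is linear in $n$, which proves the lemma. ∎

**Lemma 5.** *If $R$ and then $k$ are large, then with high probability step 1 for the correct guess accepts no pair with $i\ne i'$.*

*Proof.* Let $F\subset A$ and $F'\subset A'$ be the unions of the $k$ paths, and let $\Omega=F\cup F'$. Two of the $k$ seeds cannot lie in one component of $F\cap F'$, since the path between them would have both $i$ and $i'$ as its midpoint. Both $F$ and $F'$ are trees, so
$$v(\Omega)-e(\Omega)\le2-k. \tag{5}$$

By the first moment method, we may assume that the degrees of $G$ are at most $\ln n$ and that its connected subgraphs with $O(\ln n)$ vertices have bounded excess. The triple $(\Omega,F,F')$ then has $n^{o(1)}$ possible shapes.

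Call a vertex of $\Omega$ *regular* if it has degree two and its depth-$d$ neighborhood in $G-E(\Omega)$ is a tree disjoint from all other such neighborhoods. Bounded excess leaves only $O(1)$ irregular vertices, and we fix their positions as well. In a first moment bound, the neighborhoods of regular vertices can be replaced by independent copies of $\mathcal T$, at the cost of a factor $1+o(1)$. Apart from powers of $n$ and a constant, the edges of $\Omega$ contribute a factor $\theta$ for each vertex of $F\cap F'$ and a factor $\lambda$ for each other vertex.

Index corresponding vertices of $F$ and $F'$ by positions $p$. Define a partial injection by $p\mapsto p'$ when $F'(p)=F(p')$. Its orbits are chains and cycles. Set

- $u_p=1+t$ at the first position of a chain;
- $u_p=1$ at the other positions of a chain;
- $u_p=1-(1-t)/h$ on a cycle of length $h$.

The injection is an isometry on each of $O(1)$ intervals of positions, and the same is true of its first $R$ iterates. Hence $u$ is within $1/R$ of a step function with $O(1)$ steps. Good paths therefore satisfy
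$$\prod_pe^{u_p(X_p+b)}\mathbb 1_{\mathcal G}\ \ge\ e^{-o_R(1)k\ell}, \tag{6}$$
where the product omits the last $d$ positions of each block and the $O(1)$ exceptional positions.

We bound the mean of this product, multiplied by the vertex factors, orbit by orbit. First suppose that no position is omitted. Along a chain, integrate the trees starting from the last one. Each factor $L_d$ has conditional mean one, and the first position gives $\mathbb E_0[L_d^{1+t};\mathcal G]=(\lambda/s)^t/\theta$. A chain of $h$ positions thus contributes at most
$$\lambda^2\theta^{h-1}(e^bs/\lambda)^{h+t}\,(\lambda/s)^t/\theta=s^{2h-2}e^{b(h+t)} .$$

On a cycle of length $h\ge2$, the vector of exponents is the average of the rotations of $(1+t,1,\dots,1,0)$. Hölder's inequality reduces its mean to that of a chain, and the contribution is at most $s^{2h-2}e^{b(h-1+t)}$. By (2) the same formula holds for $h=1$.

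Every orbit therefore contributes at most $e^{(1+t)bh}$. Each omitted position changes this bound by at most a constant factor independent of $R$ and $k$. By (5) and (6), and since $k$ vertices must be seeds, the expected number of these configurations is at most
$$n^{2-k-ak+o(1)}\,e^{((1+t)b+o_R(1))k\ell}=n^{\,2-k(1+a-a'-a'/t-o_R(1))}.$$
This tends to zero by (3). ∎

Suppose that both conclusions hold. For every $\epsilon>0$ there is $\epsilon'>0$ such that, with high probability, every partition of the giant component into two parts of size at least $\epsilon n$ cuts at least $\epsilon'n$ edges [15]. Small linear sets of vertices meet few edges. So, for large $R_0$, the $R_0$-neighborhood of the accepted vertices covers all but a small fraction of the giant component and has excess at least $3c_0n/2$.

Take a breadth-first forest of this neighborhood, rooted at the accepted vertices. Keep the edges outside the forest and the forest paths leading to them. This does not decrease the excess. Away from cycles of bounded length, every kept edge lies on a path used in step 2. A wrong pair in step 2 also forces a nearby cycle of bounded length in $G$. With high probability only $n^{o(1)}$ edges are close to such cycles. The correct guess therefore passes step 3 with probability bounded below.

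### 5.4 The other guesses

The next lemma shows that any guess passing step 3 has positive overlap, which completes the proof of Theorem 2(a). It uses the decomposition into edge orbits familiar from [3, 16].

**Lemma 6.** *There is $c_2>0$ such that, with high probability, every partial injection $\phi$ that maps a subgraph of $A$ of excess at least $c_0n$ into $A'$ has at least $c_2n$ fixed points.*

*Proof.* For small $c_2$, with high probability $e(A)\le\lambda n$ and any $c_2n$ vertices meet at most $c_0n/2$ edges. Suppose that $\phi$ has fewer than $c_2n$ fixed points. Delete them, take the 2-core $(V,E)$ of what remains of the subgraph, and restrict $\phi$ to $V$. Then $|E|-|V|\ge c_0n/2$.

Give a vertex the weight $\omega=1-1/h$ if it lies on an $h$-cycle of $\phi$, and $\omega=1$ otherwise. Give an edge the larger weight of its two ends. All weights are at least $1/2$, and every set of vertices meets at least as many edges as it has elements. Integrating over the level sets of $\omega$ gives $\omega(E)\ge\omega(V)+c_0n/4$.

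There are at most $4^nn^y$ maps with $\omega(V)=y$. Indeed, it suffices to choose $V$, one vertex on each cycle, and the images of the remaining $y$ vertices.

For fixed $\phi$, split $E$ into maximal runs $e,\phi e,\phi^2e,\dots$. There are three kinds of runs of length $h$.

- An open run requires $h+1$ edges of $G$ and has weight at most $h$.
- A closed run for which $\phi^h$ fixes both ends of $e$ requires $h$ edges and has weight at most $h-1$.
- Any other closed run requires $h$ edges and has weight at most $h$. There are at most $n$ such runs.

Different runs require different edges, and there are at most $n^2$ runs of each length. Hence
$$\sum_E\mathbb P(E\cup\phi E\subset G)\,n^{\omega(E)}(4\lambda)^{-|E|}\le\exp\Big(Cn\sum_h2^{-h}\Big).$$
The probability that a suitable pair $(\phi,E)$ exists is thus at most $C^nn^{-c_0n/4}+o(1)$. ∎

## 6. The low-degree lower bound

A polynomial cannot see which vertices of its two arguments coincide. We use this to replace a shared vertex by two unrelated ones, at a price given by $L$. On trees this replacement is exact. On the graph there are corrections, coming mainly from cycles. Each cycle has about $D$ ways to close and costs $n^{-(1-t)}$, so the corrections are contracting when $D\ll n^{1-t}$.

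### 6.1 Preliminaries

In this section the true correlation is called $s_0$, with associated rates $\theta_0,\beta_0$. Let $D=\lfloor n^\delta\rfloor$ with $0<\delta<\delta_*$. Proposition 1 provides $s>s_0$ and $t\in(0,1)$ such that
$$m_s(t)\le1,\qquad\kappa:=1-t-\delta>0.$$
From now on $\theta,\beta,\mathcal T,\mathbb P_1$ refer to $s$. Let $L=\lim L_d=d\mathbb P_1/d\mathbb P_0$ and $M=\mathbb E_0L^{1+t}$. The weight $w$ of a colored graph is the product of $\theta$ over its bicolored edges and $\beta$ over its other edges.

Averaging $f$ over the relabellings of $A$ that fix $i$, and those of $B$ that fix $i'$, preserves $\mathbb E[f\Pi_{ii'}]$ and does not increase $\mathbb Ef^2$. So we take $f$ invariant, and multilinear in the centered edge variables. With $\mathcal N^2=n\mathbb Ef^2$, we must prove
$$\big|\mathbb E[f\mid\pi_\star(i)=i']\big|\le n^{-c}\mathcal N. \tag{7}$$

**Letters.** Put $\rho^2=n\,\mathrm{Cov}(A_e,A'_e)/\theta$, which tends to $s_0/s<1$. A *lettered graph* $x$ has two roots $o,o'$, possibly equal, and each of its edges carries $\mathsf A$, $\mathsf B$ or $\mathsf{AB}$. The edges containing $\mathsf A$, rooted at $o$, and those containing $\mathsf B$, rooted at $o'$, specify a monomial up to relabelling. Let $\hat f(x)$ be its coefficient in $f$, multiplied by $\rho$ for each letter.

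We regard colors as formal sums of letters:
$$\text{blue}=\mathsf A,\qquad\text{red}=\mathsf B,\qquad\text{bicolored}=\mathsf A+\mathsf B+\mathsf{AB}.$$
A *resolution* of a colored graph selects one term on each edge.

**One pair of vertices.** Let $g$ be a function of $(A_e,A'_e)$, with coefficients $g_0,g_1,g_2,g_{12}$ in the centered variables. Set $\partial_{\mathsf A}g=\rho g_1$, $\partial_{\mathsf B}g=\rho g_2$ and $\partial_{\mathsf{AB}}g=\rho^2g_{12}$, and extend $\partial$ to colors by linearity. Then $\mathbb Eg=g_0+(\theta/n)\partial_{\mathsf{AB}}g$, and $n\operatorname{Var}g$ converges to the positive definite form
$$\beta_0(g_1^2+g_2^2)+\theta_0(g_1+g_2+g_{12})^2 .$$
The bicolored derivative is $\rho^2(g_1+g_2+g_{12})+\rho(1-\rho)g_1+\rho(1-\rho)g_2$. Cauchy–Schwarz applied to these three terms gives
$$\sum_{\rm colors}w\,(\partial g)^2\le(2\rho-\rho^2+o(1))\,n\operatorname{Var}g .$$
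Hence there are constants $\Lambda>1$, $\gamma<1$ and $c_3>0$ such that
$$(\mathbb Eg)^2+\frac\Lambda n\sum_{\rm colors}w\,(\partial g)^2\le(\mathbb Eg)^2+\gamma\operatorname{Var}g, \tag{8}$$
$$\max\{g_0^2,(\mathbb Eg)^2\}+\frac{c_3}n\sum_{\mathsf A,\mathsf B,\mathsf{AB}}(\partial g)^2\le\Big(1+\frac Cn\Big)(\mathbb Eg)^2+\gamma\operatorname{Var}g. \tag{9}$$
We fix $K=256(\lambda/s)^2$, $\eta=1/\ln n$, and a constant $\varepsilon>0$ with
$$(2K)^\varepsilon\le\Lambda^{1/2},\qquad\varepsilon\le\min(\kappa,t^2)/100 .$$

**Distant components.** Let
$$z_x(q)=\sum_H(\theta/n)^{e(H)}\hat f(x\sqcup H),$$
where $H$ ranges over the sets of $\mathsf{AB}$-edges on $n-q$ further vertices. This is a polynomial in $q$. Define
$$(Up)(q)=(1-q/n)\,p(q+1),\qquad\psi_j(x)=\big((U-1)^jz_x\big)(0).$$
Like $\hat f(x)$, the number $\psi_j(x)$ vanishes if $e(x)>D$. It depends only on the rooted $\mathsf A$-graph and the rooted $\mathsf B$-graph of $x$, and not on the vertices that they share.

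### 6.2 Diagrams

A *diagram* $\sigma$ is a finite simple colored graph with roots $o,o'$ and no other isolated vertex, together with the following data.

- **A rooted spanning forest.** The roots of its trees are called *anchors*, and the edges outside it are called *chords*. Each anchor has a type $\mathsf A$, $\mathsf B$ or $\mathsf{AB}$. The vertices $o$ and $o'$ are anchors, whose types contain $\mathsf A$ and $\mathsf B$ respectively.
- **Links.** These are pairs of vertices. They serve only for bookkeeping and are not edges.
- **Stages.** The vertices, edges and links are partitioned into nonempty stages $1,2,\dots$. Each tree lies in one stage, and each link lies in the stage of its ends. The ends of a chord lie in its stage or in earlier ones. Stage 1 contains the roots and is connected by its edges and links. In a later stage, each part connected through the vertices of that stage has a chord ending in the preceding stage.
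- **Ages and flags.** In a *closed* diagram all stages are *old*. In an *open* diagram the last stage is *young* and the others are old. Some old vertices are *flagged*.

A *completion* $H$ of $\sigma$ is a set of additional $\mathsf{AB}$-edges, with $v(H)$ new vertices, all connected to $\sigma$. Among the new vertices, $l(H)$ are *marked*. A *piece* of $H$ is either a component of $H-V(\sigma)$ with its edges to $\sigma$, or a single edge between two vertices of $\sigma$. A piece is *plain* if it is an unmarked tree attached by one edge.

Given a resolution $x$, the type of a non-anchor vertex of $\sigma$ is the lettering of its parent edge. A vertex of $\sigma$ is a *defect* if one of its edges in $x+H$ has a letter outside its type.

We write $\sum^\circ$ for a sum over isomorphism classes weighted by the inverse number of automorphisms. For objects attached to $\sigma$, the isomorphisms fix $\sigma$ pointwise. Define
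$$\Phi_j(\sigma)=\sum_x\ {\sum_H}^{\circ}\ \theta^{e(H)}\,n^{v(H)-e(H)}\,\psi_{j+l(H)}(x+H), \tag{10}$$
where the sum is restricted by three conditions:

1. every flagged vertex is a defect;
2. no young vertex is a defect;
3. every piece that meets a young vertex is plain.

We use the same formula when some edges are already lettered, or when isolated vertices are present.

For a stage, let $e$ be its number of edges and $c$ its total number of anchors, chords and links. Let $\mathfrak d=\prod_ud_u!$, where $d_u$ is the number of children of $u$ in the forest. The weight of the stage is
$$J=(K^e/\mathfrak d)^\varepsilon\,n^{-\varepsilon c}\ \text{ if it is young},\qquad J=(2K)^{\varepsilon e}\,\mathfrak d^{-\varepsilon/2}\,\eta^{c+\#\text{flags}}\ \text{ if it is old}.$$
Set
$$\mu(\sigma)=n^{v(\sigma)-e(\sigma)-1}\,w(\sigma)\,D^{-\#\text{links}}\prod_{\rm stages}J,\qquad
\|\Phi\|^2={\sum_{\sigma\text{ open}}}^{\!\!\circ}\ \sum_{j\le e(\sigma)}\zeta^{-2j}\mu(\sigma)\,\Phi_j(\sigma)^2 .$$
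Here $\zeta=C\sqrt{D/n}$, with the constant given by Lemma 7. Only diagrams with at most $D$ edges contribute, so the sum is finite.

We shall repeatedly use the following counting rule. Suppose that $\sigma'$ is built from $\sigma$ by making choices and attaching objects, with unlabelled objects summed by $\sum^\circ$. The resulting sum equals $\sum^\circ_{\sigma'}$ of a sum over the *presentations* of $\sigma'$, that is, the ways of specifying on $\sigma'$ how it was built. This follows by writing $\sum^\circ$ as a sum over structures on $[v]$ divided by $v!$.

### 6.3 Closed diagrams

**Lemma 7.** *If the constant in $\zeta$ is large enough, then*
$${\sum_{\sigma\text{ closed}}}^{\!\!\circ}\ \sum_{j\le D}\zeta^{-2j}\mu(\sigma)\,\Phi_j(\sigma)^2\le C\mathcal N^2 .$$

*Proof.* Place $\sigma$ in $[n]$ and let $v=v(\sigma)$. For $q\ge0$ define
$$p_\sigma(v+q)=\sum_x\sum_H(\theta/n)^{e(H)}\hat f(x+H).$$
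Here $H$ ranges over all sets of additional $\mathsf{AB}$-edges on $[n]$ that avoid $q$ given vertices outside $\sigma$, and flagged vertices are required to be defects.

Separate the components of $H$ that do not meet $\sigma$. The choice of labels for the $k$ new vertices in the rest of $H$ produces the operator $n^kU^k$ acting on $z$. Since $U^k=\sum_l\binom kl(U-1)^l$, it follows that $p_\sigma$ is a polynomial and that
$$\Phi_j(\sigma)=\big((U-1)^jp_\sigma\big)(0).$$
Let $\nabla$ be the forward difference. We claim that
$${\sum_{\sigma\text{ closed}}}^{\!\!\circ}\ \Lambda^{e(\sigma)/4}\mu(\sigma)\,\big(\nabla^qp_\sigma(v)\big)^2\le C\,(CD/n)^q\,\mathcal N^2. \tag{11}$$
Only $q\le2D$ matters. Up to sign, $\nabla^qp_\sigma(v)$ is the sum in which $H$ must touch every vertex of a set $S_1$ of $q$ outside vertices. We average its square over the choice of $S_1$. Let $S$ be the flagged set and $e_S$ the number of edges of $\sigma$ meeting it.

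Fix the positions of the two roots, and view $f$ as a function of $(A,A')$ rooted there. Summed over these positions, its second moment is $n^2\mathbb Ef^2$. Let $f=\sum_Ef_E$ be its orthogonal (Hoeffding) decomposition over sets $E$ of pairs, where $|E|\le D$. Only the sets $E$ covering all non-root vertices of $S\cup S_1$ contribute to our sum, so we discard the others.

Now fix the resolution of the edges meeting $S$. Each flagged vertex is then always a defect, never a defect, or a defect exactly when $H$ touches it. By inclusion–exclusion, our sum is a signed sum of at most $3^{e_S}2^{|S|+q}$ terms. In each term the only restriction is that $H$ avoids a given subset of $S\cup S_1$.

Such a term is a tensor product of one-pair functionals. It applies $\partial$ on the edges of $\sigma$, the map $g\mapsto g_0$ on the avoided pairs, and $\mathbb E$ elsewhere. Tensorize (9) over the pairs meeting $S\cup S_1$ and (8) over the others. The sum of the squared terms over graphs on $[n]$, with weight $c_3/n$ for edges meeting $S$ and $\Lambda w/n$ for other edges, is then at most
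$$C^{|S|+q}\sum_E\gamma^{|E|}\,\mathbb Ef_E^2, \tag{12}$$
where $E$ runs over the retained sets.

We compare these weights with those in (11). Cauchy–Schwarz and the change of weights at $S$ cost $C^{e_S+|S|+q}$. Let $c$ and $\mathfrak d$ refer to the whole diagram. Since $C^k/(k!)^{\varepsilon/2}$ is bounded, we have $C^{e_S}\mathfrak d^{-\varepsilon/2}\le C^{|S|+c}$, with a larger constant on the right.

Next we sum over the data that turn a colored graph into a diagram. The stages are determined once we record, at each end of each chord, whether this end lies in the stage of the chord, in the preceding stage, or elsewhere. Summing $(C\eta)^cD^{-\#\text{links}}$ over anchors, types, chords, links and stages therefore gives at most
$$(1+C\eta)^{v+e}(1+C\eta/D)^{v^2}=e^{o(e+1)} .$$
Passing to graphs on $[n]$ costs $n^v/(n(n-1)\cdots(n-v+1))=e^{o(e+1)}$. Up to a constant, these factors and $\Lambda^{e/4}(2K)^{\varepsilon e}$ are together at most $\Lambda^e$.

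Finally, fix $E$ in (12). The sum of $(C\eta)^{|S|}$ over the allowed sets $S$ is at most $(1+C\eta)^{2|E|+2}\le2\gamma^{-|E|}$. The average over $S_1$ gives at most $\binom{2D}q/\binom{n-2D-2}q\le(4D/n)^q$. This proves (11).

Let $y_l$ be the vector $(\nabla^lp_\sigma(0))_\sigma$, with the norm defined by $\sum^\circ\mu$. Newton's formula reads
$$\nabla^lp(0)=\sum_q\binom{-v}q\nabla^{l+q}p(v),\qquad\text{and}\qquad\Big|\binom{-v}q\Big|\le C^q\Lambda^{v/20}.$$
So (11) gives
$$\|y_l\|\le C\zeta_0^l\,\mathcal N,\qquad\zeta_0=C\sqrt{D/n}. \tag{13}$$
The operator $U-1$ replaces $y_l$ by $y_{l+1}-(l/n)(y_{l-1}+2y_l+y_{l+1})$. Only indices $l\le D$ are needed, so each application multiplies the bound (13) by at most $2\zeta_0$, provided $\zeta_0^2\ge4D/n$. Take $\zeta=4\zeta_0$. ∎

### 6.4 Splitting the young stage

Let $\Gamma$ be an open diagram whose young edges are lettered and create no young defect. Its *split* $\Gamma^{\rm s}$ is obtained by replacing every young vertex of type $\mathsf{AB}$ by two copies, of types $\mathsf A$ and $\mathsf B$. Each copy receives the corresponding letter of every incident edge, and the corresponding root if there is one. Existing links stay on the $\mathsf A$-copy.

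For a family $\xi$ of finite colored rooted trees, one for each young vertex, let $\Gamma+\xi$ be obtained by grafting them onto the young forest. With $j$ fixed and omitted, put
$$Q(\Gamma)={\sum_\xi}^\circ\Big(\frac{(64\lambda)^{e(\xi)}}{\mathfrak d(\xi)}\Big)^{\varepsilon}\,w(\xi)\,\Phi(\Gamma+\xi)^2 .$$

**Lemma 8.** *If $\Gamma$ has $v$ young vertices, then for every $y>0$,*
$$\Phi(\Gamma)^2\le2\,(4^\varepsilon M)^v\,y^{-t(1-\varepsilon)}\big[Q(\Gamma)+y^{1+\varepsilon}Q(\Gamma^{\rm s})\big]. \tag{14}$$

*More generally, let $Y$ be a set of young anchors of type $\mathsf{AB}$, each having one copy in $\Gamma^{\rm s}$ that is isolated and is not a root. For $Y'\subset Y$, obtain $\Gamma_{Y'}$ by removing the letter of that copy from the type of each vertex of $Y'$. Let $\Phi(\Gamma;Y)$ be the part of $\Phi(\Gamma)$ in which $H$ touches every vertex of $Y$. Then (14) holds for $\Phi(\Gamma;Y)$, with $Q(\Gamma)$ replaced by $2^{|Y|}\sum_{Y'}Q(\Gamma_{Y'})$, and with $Q(\Gamma^{\rm s})$ restricted to families $\xi$ that are nontrivial at these isolated copies.*

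*Proof.* **An expansion on trees.** Let $u$ be a function of finitely many generations of independent copies of $\mathcal T$. Graft an independent copy of $\mathcal T$ at every vertex of $\xi$, and define
$$\hat u(\xi)=\mathbb E\sum_{E\subset E(\xi)}(-1)^{|E|}\,u(\text{the grafted trees, with the edges of $E$ cut}).$$
For a square-integrable function of a Poisson process of intensity $\nu$, the Fock space isometry [17] states that
$$\mathbb Eu^2=\sum_k\frac1{k!}\int(\mathbb E\,\mathsf D^ku)^2\,d\nu^{\otimes k},$$
where $\mathsf D$ is the difference obtained by adding a point. Apply it to the subtrees below the roots, and use induction on the depth. This gives
$$\mathbb Eu^2={\sum_\xi}^\circ\,w(\xi)\,\hat u(\xi)^2. \tag{15}$$

Coefficients are defined in the same way for uncolored Poisson($\lambda$) trees. By a polynomial we mean a finite linear combination of products of rooted-subtree counts, one count for each tree. The count of $\tau$ has coefficient one at $\tau$, and zero at trees not contained in $\tau$. Hence every finitely supported family of coefficients comes from a polynomial.

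A polynomial $g$ of two trees satisfies
$$\mathbb E_1g={\sum_\tau}^\circ\,\theta^{e(\tau)}\,\hat g(\tau,\tau), \tag{16}$$
which is a form of (1). To check it, let $\mathcal A$ and $\mathcal B$ be the averaged differences for adding a subtree below the first and the second root. Let $\mathcal C$ be the mixed difference averaged under $\mathbb P_1$. The expectation over the children of the root is the operator
$$\exp\big(\beta\mathcal A+\beta\mathcal B+\theta(\mathcal A+\mathcal B+\mathcal C)\big)=\exp(\lambda\mathcal A+\lambda\mathcal B)\exp(\theta\mathcal C),$$
evaluated at the trivial pair. Thus $\mathbb E_1=\mathbb E_0\exp(\theta\mathcal C)$, and iteration gives (16).

**A common polynomial.** Attach one uncolored tree variable to each young vertex of $\Gamma^{\rm s}$. Let $u$ be the polynomial with coefficients $\Phi(\Gamma^{\rm s}+\tau)$, where each tree of the family $\tau$ carries the letter of its vertex.

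There are two ways to read $u$ as a function of colored trees. In the first, each young vertex of $\Gamma$ receives one copy of $\mathcal T$, whose projections $T$ and $T'$ serve the letters $\mathsf A$ and $\mathsf B$. In the second, each young vertex of $\Gamma^{\rm s}$ receives its own copy. Write $\mathbb E_1$ and $\mathbb E_0$ for the two expectations. We claim that the colored coefficients of $u$ are respectively
$$\Phi(\Gamma+\xi)\qquad\text{and}\qquad\Phi(\Gamma^{\rm s}+\xi). \tag{17}$$

Indeed, the alternating sum defining $\hat u(\xi)$ retains the tuples of counted subtrees that together use every edge of $\xi$. Recording which letters use each edge gives a resolution. It has no defect, because the subtrees are connected to their roots. At a vertex of type $\mathsf{AB}$, formula (16) replaces the grafted pair by a sum over plain pieces. At any other vertex only one projection is used, and no piece appears.

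This is exactly the sum (10) at the young vertices. The remaining sums in (10), and the conditions at flagged vertices, are unaffected by splitting. So is $\psi$. This proves (17).

**Truncation.** Let $\mathcal L$ be the product of $L$ over the split vertices. Put $h_1=\mathbb 1\{\mathcal L>y\}$ and $h_0=\mathcal L\,\mathbb 1\{\mathcal L\le y\}$. Then
$$\Phi(\Gamma)=\mathbb E_1u=\mathbb E_1[h_1u]+\mathbb E_0[h_0u],\qquad\mathbb E_1h_1^2\le y^{-t}M^v,\qquad\mathbb E_0h_0^2\le y^{1-t}M^v .$$
We may replace $h_0$ and $h_1$ by their conditional expectations given the generations on which $u$ depends.

For a bounded function $h$ of at most $2v$ trees, we have $|\hat h(\xi)|\le2^{e(\xi)}\|h\|_\infty$. Moreover $\mathfrak d(\xi)/|\mathrm{Aut}\,\xi|$ counts the plane orderings of $\xi$, and there are at most $4^e$ plane trees with $e$ edges. Hence
$${\sum_\xi}^\circ\,w\,\hat h^2\,\mathfrak d\,(64\lambda)^{-e}\le4^v\|h\|_\infty^2 .$$
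Hölder's inequality and (15) now give
$${\sum_\xi}^\circ\,w\,\hat h^2\,\big(\mathfrak d\,(64\lambda)^{-e}\big)^\varepsilon\le(\mathbb Eh^2)^{1-\varepsilon}\big(4^v\|h\|_\infty^2\big)^\varepsilon .$$
Cauchy–Schwarz and (17) yield (14).

For the last assertion, replace $u$ by $\prod_{Y}(1-\mathsf E)\,u$, where each $\mathsf E$ averages over the tree of one isolated copy. In the first reading, the coefficients become $\sum_{Y'}(-1)^{|Y'|}\Phi(\Gamma_{Y'}+\xi)$, and the mean is $\Phi(\Gamma;Y)$. In the second, a coefficient is unchanged if $\xi$ is nontrivial at all these copies, and is zero otherwise. ∎

The weights in $Q$ are dominated by those in $\mu$. Indeed $(k+k')!\le2^{k+k'}k!\,k'!$ and $K\ge256\lambda$. So, if the young forest has $e_0$ edges, grafting $\xi$ multiplies $\mu$ by at least
$$2^{-\varepsilon e_0}\;2^{\varepsilon e(\xi)}\;w(\xi)\,\big((64\lambda)^{e(\xi)}/\mathfrak d(\xi)\big)^\varepsilon . \tag{18}$$

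### 6.5 Open diagrams

Let $\sigma$ be open, and let $v,e,c,\mathfrak d$ refer to its young stage. Note that $c\ge1$ and $v\le e+c$. Put
$$k=\Big\lceil C_*\Big(c+\frac{e+\ln\mathfrak d}{\ln n}\Big)\Big\rceil,$$
where $C_*$ is a large constant. If $N$ is the number of young defects, then
$$\mathbb 1\{N=0\}=\sum_{q\le k}(-1)^q\binom Nq-(-1)^k\binom{N-1}k\mathbb 1\{N>k\}. \tag{19}$$

Insert (19) in place of condition 2 in (10). The first sum selects a set $S$ of at most $k$ young vertices that are required to be defects. Let $\sigma^S$ be obtained by declaring the young stage old and flagging $S$.

In these terms we also remove condition 3, by inclusion–exclusion over the non-plain pieces that meet young vertices. From the selected pieces, repeatedly delete unmarked new leaves. Call the result the *skeleton* $\Sigma$. Let $l$ be its number of marks, and let $r=e(\Sigma)-v(\Sigma)$, counting only new vertices. A nonempty skeleton has $r+l\ge1$.

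We make $\Sigma$ a new young stage. Call a new vertex *special* if it is marked or has degree at least three. Counting degrees shows that there are $h\le2r+2l$ special vertices. The skeleton consists of $h+r$ paths whose ends are special or belong to $\sigma$. Take each special vertex as a tree by itself. Take the interior of each path as a tree anchored at one of its ends. All anchors have type $\mathsf{AB}$, and the remaining edges are chords. Then
$$c(\Sigma)\le11(r+l). \tag{20}$$
The deleted trees are exactly the plain pieces allowed at the new young vertices. We obtain $\Phi=\Phi^{(0)}+\Phi^{(1)}+\Phi^{(2)}$, where
$$\Phi_j^{(0)}(\sigma)=\sum_{|S|\le k}(-1)^{|S|}\Phi_j(\sigma^S),\qquad
\Phi_j^{(1)}(\sigma)=\sum_{|S|\le k}\ {\sum_{\Sigma\ne\emptyset}}^{\circ}\pm\,\theta^{e(\Sigma)}n^{-r}\,\Phi_{j+l}(\sigma^S+\Sigma),$$
and $\Phi^{(2)}$ is the contribution of the last term of (19).

**Lemma 9.** *If $C_*$ is large enough, then*
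$$\|\Phi^{(0)}\|\le C\mathcal N,\qquad\|\Phi^{(1)}\|^2\le n^{-\kappa/2}\|\Phi\|^2,\qquad\|\Phi^{(2)}\|^2\le n^{-1}\|\Phi\|^2 .$$

*Proof.* **Counting skeletons.** Let $\ell$ be the number of forest edges of $\Sigma$, and set
$$P(\Sigma)=(Dn^\varepsilon)^{-r}\,n^{-\varepsilon l}\,2^{-\varepsilon\ell}.$$
This weight is multiplicative over pieces. Consider one piece meeting a given vertex, and contract its paths to single edges. If it has $h\ge1$ special vertices, it is specified by:

- a plane tree joining the given vertex to the special ones, with the marks, in at most $8^h$ ways;
- the multiset formed by one special end of each of the other $r$ edges, in at most $2^{h+r}$ ways;
- the other ends of these edges, in at most $(2D+2)^r$ ways.

If $h=0$, the piece is a single path and only its other end is chosen. Summing $2^{-\varepsilon\ell}$ over the lengths of the paths gives $C^{h+r}$. The total weight of the pieces at a given vertex is therefore at most $\sum_{r+l\ge1}(Cn^{-\varepsilon})^{r+l}=o(1)$. A skeleton is a multiset of pieces, so
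$$\sum_{S,\Sigma}\eta^{|S|}P(\Sigma)\le e^{o(v)}, \tag{21}$$
where each isomorphism class of $\Sigma$ is counted once.

Turning a young stage into an old one pays for this sum. Indeed,
$$\mu(\sigma^S)/\mu(\sigma)=2^{\varepsilon e}\,\mathfrak d^{\varepsilon/2}\,n^{\varepsilon c}\,\eta^{c+|S|},$$
while $\eta^{-c-2k}=\exp\big(o(c\ln n+e+\ln\mathfrak d)\big)$. Hence, for $|S|\le k$,
$$\mu(\sigma)\,e^{o(v)}\,\eta^{-|S|}\le\mu(\sigma^S). \tag{22}$$
Cauchy–Schwarz with (21) and (22), followed by Lemma 7, gives the bound on $\Phi^{(0)}$.

**The term $\Phi^{(1)}$.** The same use of Cauchy–Schwarz gives
$$\mu(\sigma)\,\Phi^{(1)}_j(\sigma)^2\le\sum_S\ {\sum_{\Sigma\ne\emptyset}}^{\circ}\ \frac{\theta^{2e(\Sigma)}\,n^{-2r}}{P(\Sigma)\,|\mathrm{Aut}\,\Sigma|}\ \mu(\sigma^S)\,\Phi_{j+l}(\Gamma)^2,\qquad\Gamma=\sigma^S+\Sigma . \tag{23}$$
Apply (14) with $y=(\lambda/s)^\ell n^{-r}$. To compare the result with $\|\Phi\|$, we turn the young letters back into colors.

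In $\Gamma+\xi$, each forest path of $\Sigma$ ends at an $\mathsf{AB}$-chord. Making its edges bicolored does not change $\Phi$, since every additional resolution has a defect. These edges then have weight $\theta^\ell$.

In $\Gamma^{\rm s}+\xi$, each forest edge of an $\mathsf A$-copy of such a path may be colored blue or bicolored without changing $\Phi$, because its anchor has type $\mathsf A$. The same holds for red and bicolored edges on the $\mathsf B$-copies. Summed over all these colorings, the weights give $(\beta+\theta)^{2\ell}=\lambda^{2\ell}$.

On chords we use $\mathsf{AB}=\text{bicolored}-\text{blue}-\text{red}$, at a constant cost for each chord.

The skeleton lowers $v-e$ by $r$ in $\Gamma$, and by at most $2r$ in $\Gamma^{\rm s}$. By (18), the quantities $\mu(\sigma^S)Q(\Gamma)$ and $\mu(\sigma^S)Q(\Gamma^{\rm s})$ are bounded by sums of $\mu(\sigma')\Phi_{j+l}(\sigma')^2$ over $\xi$ and colorings. The respective prefactors are
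$$n^r\theta^{-\ell}\,\Xi\quad\text{and}\quad n^{2r}\lambda^{-2\ell}\,\Xi,\qquad\text{where }\ \Xi=(K/2)^{-\varepsilon\ell}(Cn^{2\varepsilon})^{c(\Sigma)} .$$
Their ratio is $y$. The resulting $\sigma'$ are open diagrams with $j+l\le e(\sigma')$.

We next count presentations. The stages and flags of $\sigma'$ determine $\sigma$ and $S$. The paths from young anchors to young chords determine the skeleton or its split, and hence $\xi$. It remains to choose the marks and, in the split case, an isomorphism between the two copies that fixes the old vertices. Thus the sum of $1/|\mathrm{Aut}\,\Sigma|$ over presentations is at most $C^{c(\Sigma)}$.

In (23), the factors depending on $\ell$ multiply to at most
$$\Big[\theta M(s/\lambda)^t\,\big(16(\lambda/s)^2/K\big)^\varepsilon\Big]^\ell\le m_s(t)^\ell\le1 .$$
The shift from $j$ to $j+l$ contributes $\zeta^{2l}$. By (20), all remaining factors multiply to at most
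$$\big(Dn^{t-1+\varepsilon}\big)^r\,\big(\zeta^2n^\varepsilon\big)^l\,(Cn^{2\varepsilon})^{11(r+l)}\le\big(Cn^{-\kappa+23\varepsilon}\big)^{r+l}=o(n^{-\kappa/2}).$$
This proves the bound on $\Phi^{(1)}$.

**The term $\Phi^{(2)}$.** Fix a resolution $x$ of the young edges. Say that a young vertex *has* a letter if one of its edges carries that letter, or if it is the root for that letter. Call it *one-sided* if it has only one letter. Let $Y$ be the set of one-sided vertices touched by $H$. The pair $(x,Y)$ determines the young defects. It has at most $C^{e+c}$ possible values, and the coefficient in (19) is at most $2^v$.

From $(x,Y)$ build $\Gamma$ as follows. Turn each young defect into an anchor, and its parent edge, if any, into a chord. Give type $\mathsf{AB}$ to the young anchors that lie in $Y$ or have both letters. Give the other young anchors their single letter.

Every vertex of $Y$ is now an anchor, and the types of the remaining non-anchors are unchanged. The diagram $\Gamma$ has no young defect, and the term indexed by $(x,Y)$ is $\Phi(\Gamma;Y)$.

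Apply Lemma 8 with $y=(n/D)^N$. In the split diagram, join the two copies of each anchor by a new link. This does not affect $\Phi$, and it preserves the connectivity required of stages. Convert all young letters to colors, at a cost $C^e$. By the restriction on $\xi$ in Lemma 8, the resulting open diagrams $\sigma'$ have no isolated non-root vertex. They also satisfy $e(\sigma')\ge e(\sigma)$.

We compare their weights with $\mu(\sigma)$, leaving aside the factors of (18) that involve $\xi$. Without splitting, at most $2N$ anchors and chords are added, so the ratio is at least $C^{-e}n^{-2\varepsilon N}$.

Splitting raises $v-e$ by at least the number of young $\mathsf{AB}$-anchors minus the number of young $\mathsf{AB}$-chords. The newly created anchors have type $\mathsf{AB}$, and the newly created chords have a single letter. So this increase is at least $N-c$. There are at most $N+c$ new links, and at most $3(c+2N)$ anchors, chords and links in all. The product of factorials is at most $\mathfrak d^2$. With splitting, the ratio is therefore at least
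$$C^{-e}\,\mathfrak d^{-1}\,n^{-3c-6\varepsilon N}\,(n/D)^N .$$

Finally we count the presentations of $\sigma'$ with given $e$ and $c$. At most $2e$ young forest edges lie outside $\xi$. The sum of $2^{-\varepsilon e(\xi)}$ over the choices of these edges is at most $C^e$, and this weight is supplied by (18).

Choosing the new links, the edges to be paired, the sets $Y$ and $Y'$, and the original colors, letters, anchors and types costs $C^{e+c}$. The new links pair the anchors. Pairing the rooted subtrees below them can be done in at most $\mathfrak d$ ways. Thus the sum of $2^{-\varepsilon e(\xi)}/\mathfrak d$ over these presentations is at most $C^{e+c}$.

Since $D/n\le n^{-t}$, the total coefficient of $\mu(\sigma')\Phi_j(\sigma')^2$ arising from given $e$ and $c$ is at most the largest value of
$$C^{e+c}\,\mathfrak d^2\,n^{3c+7\varepsilon N}(D/n)^{t(1-\varepsilon)N}\le C^{e+c}\,\mathfrak d^2\,n^{3c-t^2N/4}.$$
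The constant $C$ does not depend on $C_*$. As $N>k$, a large $C_*$ makes this at most $2^{-e}n^{-2c}$. Summing over $e\ge0$ and $c\ge1$ completes the proof. ∎

### 6.6 Proof of Theorem 2(b)

Since $\|\Phi\|$ is finite, Lemma 9 gives $\|\Phi\|\le C\mathcal N$.

Let $\bullet$ be the open diagram with one vertex $o=o'$, of type $\mathsf{AB}$. Its weight is $n^{-\varepsilon}$. Let $p$ be the polynomial of Lemma 7 for the corresponding unflagged closed diagram, whose weight is $\eta$. Then
$$p(1)=\mathbb E[f\mid\pi_\star(i)=i'].$$
The single vertex cannot be a defect, so $\Phi_0(\bullet)=p(0)+\Phi_0^{(1)}(\bullet)$. By (13) and Lemma 9,
$$|p(1)-p(0)|^2\le C\eta^{-1}(D/n)\,\mathcal N^2,\qquad\Phi_0^{(1)}(\bullet)^2\le Cn^{\varepsilon-\kappa/2}\,\mathcal N^2 .$$

Apply (14) to $\bullet$ with $y=n/D$, joining the two copies by a link. We have $Q(\bullet)\le n^\varepsilon\|\Phi\|^2$ and $Q(\bullet^{\rm s})\le(D/n)\,n^{3\varepsilon}\|\Phi\|^2$. Hence
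$$\Phi_0(\bullet)^2\le Cn^{4\varepsilon-t^2/2}\,\mathcal N^2 .$$
These three estimates prove (7). The bound on the squared error follows by expanding $\mathbb E(F_{ii'}-\Pi_{ii'})^2$ and summing over the entries. ∎

## 7. Conclusions

Throughout $1/\lambda<s<s_c(\lambda)$, the first crossing of $m_s(t)$ with the level one governs both a subexponential algorithm and the failure of polynomial estimators. The same equation gives a bound on the tree problem itself. By Jensen's inequality, $m_s(t_*)\le1$ implies $\sup_d\mathrm{KL}_d\le2\ln(1/s)$. So, whenever $s_c>1/\lambda$, the limiting divergence stays finite as $s\uparrow s_c$, which answers a question raised in [5] in that case.

Our results do not cover the line $s=s_c(\lambda)$. We also do not construct polynomial estimators of degree $n^{\delta_*+o(1)}$: the upper bound concerns running time. It would be interesting to find the corresponding exponent for the weighted and prescribed-degree ensembles of [5].

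## Appendix. The hard phase above Otter's threshold

At the point $(\lambda,s)=(1/\sqrt\alpha,\sqrt\alpha)$ one has $m_s(0)=1$ and $m_s(1)=\alpha\mathcal R(\alpha)=1$. Since $L$ is not constant, strict convexity gives $m_s(1/2)<1$. We show that $\sup_d\mathbb E_0L_d^{3/2}$ is finite in a neighborhood of this point. Then $\mathrm{KL}_d$ is bounded there, which proves the second assertion of Corollary 3.

Let $p=3/2$ and $\Delta_d=\mathbb E_0|L_{d+1}-L_d|^p$. Suppose that
$$\theta(s/\lambda)^{1/2}\,\mathbb E_0L_k^p\le q<1\qquad\text{for all }k\le d+\ell. \tag{24}$$
We claim that
$$\Delta_{d+\ell}\le q^\ell\sum_{j\ge1}\ell^{j-1}(4\Delta_d)^j. \tag{25}$$

For root degrees $k$ and $k'$, the recursion of [4, 5] reads
$$L_{d+1}=e^\theta(1-s)^{k+k'}\sum_{\mathcal M}\ \prod_{(u,u')\in\mathcal M}\frac{s\,L_d(T_u,T'_{u'})}{\lambda(1-s)^2},$$
where $\mathcal M$ ranges over the partial matchings of the children. Its derivative in one entry is $s/\lambda$ times the same expression with those two children removed.

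Iterating this $\ell$ times expresses $L_{d+\ell+1}-L_{d+\ell}$ as a sum over rooted subtrees $\tau\subset T$ and $\tau'\subset T'$, with all leaves at depth $\ell$, and over isomorphisms between them. Each edge contributes $s/\lambda$. Each internal vertex contributes a likelihood ratio of side trees, determined by the first $d+\ell$ generations. Each leaf contributes an increment $L_{d+1}-L_d$.

Condition on the first $d+\ell$ generations. A term with $j$ leaves is then centered in each of $2j$ independent variables, namely the last generations below its leaves. The von Bahr–Esseen inequality [18] states that
$$\mathbb E|X+Z|^p\le\mathbb E|X|^p+2\,\mathbb E|Z|^p\qquad\text{if }\mathbb E[Z\mid X]=0 .$$
Applied one variable at a time, it bounds $\Delta_{d+\ell}$ by the sum over $(\tau,\tau')$ of $4^j$ times the $p$-th moment of the corresponding term.

By Hölder's inequality over the isomorphisms, the Mecke formula and (24), a given shape $\tau$ contributes at most $|\mathrm{Aut}\,\tau|^{p-2}q^{e(\tau)}(4\Delta_d)^j$. There are at most $\ell^{j-1}$ shapes with $j$ leaves, and each has at least $\ell$ edges. This proves (25).

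At the point above, choose $q\in(m_s(1/2),1)$, and then $\ell$ with $8q^\ell\le1/2$. There $\Delta_d\to0$, so we can choose $d_0$ such that $\Delta_{d_0},\dots,\Delta_{d_0+\ell-1}$ are as small as we wish. These quantities and $\|L_{d_0}\|_p$ are continuous in $(\lambda,s)$, because the second moments are locally bounded by (1). They therefore change arbitrarily little in a small neighborhood.

In that neighborhood, (25) gives $\Delta_{d+\ell}\le\Delta_d/2$ for $d\ge d_0$, as long as (24) holds. The triangle inequality
$$\|L_k\|_p\le\|L_{d_0}\|_p+\sum_{d_0\le d<k}\Delta_d^{1/p}$$
then keeps (24) valid for all $k$, by induction. ∎
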